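# Online Pricing with Sorted Privacy Compensations: Tight Regret Bounds for Personal Data Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the data market of Niu, Zheng, Wu, Tang, and Chen, a query is described by the sorted privacy compensations of the data owners. The known regret bounds ignore this order, and are vacuous when the $n$ owners outnumber the $T$ queries. We determine how much the order helps. For linear market values with features and weights of at most unit length, and $100\le T\le n^2$, the minimax expected regret is
$$\Theta\big(\min\{T^{2/3},\ \sqrt T\,\ln^{1/4}(en^2/T)\}\big).$$
The lower bound holds when the reserve price is the total compensation. The upper bound holds for arbitrary reserve prices, and is attained by a randomized mechanism with $O(n^2)$ time per round and $O(n^2)$ space. We also find the cost, up to constant factors, of aggregating the compensations into fixed blocks. In the same range of $T$, the central-cut ellipsoid mechanism without reserve price has regret $\Omega(T^{4/5})$ under every such aggregation. Finally, if the market value is an unknown symmetric norm bounded by the Euclidean norm, the minimax regret is $\Theta(T(\log n/\log T)^2)$ for $n\le T\le 2^{\sqrt n}$.

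## I. Introduction

A data broker who answers a query must compensate the owners whose data it touches. She then tries to recover more than this cost by posting a price to the data consumer. Niu et al. [1] cast the repeated version of this task as contextual pricing, with the total compensation as a reserve price. Their ellipsoid mechanism has regret $O(n^2\log T)$ with $n$ features and low uncertainty. For contextual pricing without reserve prices, the regret has since been lowered to $O(n\log\log T+n\log n)$ [5], and the linear dependence on $n$ cannot be removed for general features and long horizons.

However, the features of [1] are special, because the compensations are *sorted* before they are used. Besides, there are many of them: the experiment in [1] has $138{,}493$ owners and at most $10^5$ queries. To reduce the dimension, that work divides the sorted list evenly into blocks and keeps the block sums. Its analysis uses neither the order nor the loss caused by this reduction.

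In this paper, we study how small the regret can be when the market value depends on the whole sorted list. There are three challenges. First, sorted vectors span $\mathbb R^n$, so no exact dimension reduction is available, and approximate reductions turn out to be too lossy. Second, a rejection forfeits the whole market value, so the broker cannot afford to explore until every query's value is certain. Third, the reserve price can override any low price that she wishes to test.

Our key contributions are as follows. Features and weights have at most unit Euclidean length unless stated otherwise.

- We determine the minimax regret under the linear model up to absolute constants, for $100\le T\le n^2$ and any uncertainty level $\delta\le1$ (Theorem 1). The number of owners enters only through the fourth root of a logarithm. The optimal mechanism has the same time and space complexities as that of [1].

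- In the same range, the best fixed aggregation into at most $k\le n/2$ blocks adds $\Theta(T\min\{1,\sqrt{\ln(n/k)/k}\})$ to the regret, and even aggregation makes the regret linear (Theorem 2). The version of the mechanism of [1] without reserve price has regret $\Omega(T^{4/5})$, however its blocks and threshold are chosen (Theorem 3).

- For $n\le T\le2^{\sqrt n}$, the minimax regret is $\Theta(T(\log n/\log T)^2)$ for symmetric norms bounded by the Euclidean norm, and $\Theta(T\log n/\log T)$ for bounded 1-Lipschitz functions of the sorted list (Theorem 4).

- If features are normalized in $\ell_\nu$ for $1\le\nu\le2$, and weights in the dual norm, the linear model has minimax regret $\Theta(\sqrt T\log^{1/(2\nu)}n)$ for $(\log_2n)^2\le T\le n$ (Theorem 5).

Section II sets up the problem, and Section III solves the linear model. Section IV treats aggregation and central cuts, and Section V gives the extensions. Section VI reviews related work, and Section VII concludes.

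## II. Technical Overview

### A. System Model

There are $n$ data owners. In round $t\in[T]$, the broker observes a reserve price $q_t\ge0$ and a vector of sorted compensations
$$x_t\in\mathcal M_n=\{x\in\mathbb R^n:\ x_1\ge\dots\ge x_n\ge0,\ \|x\|\le1\},$$
where $\|\cdot\|$ is the Euclidean norm. She posts a price $p_t\ge q_t$, and learns only whether it is accepted, i.e., whether $p_t$ is at most the market value $v_t$.

We write $\mathbf 1_S$ for the indicator vector of $S\subseteq[n]$, and put $u=\mathbf 1_{[n]}/\sqrt n$. The noisy linear query experiment of [1] uses unit-length features, weights of length at most $2\sqrt n$, and the sum of the features as the reserve price. We divide all prices by $2\sqrt n$. That reserve price then becomes $\langle x_t,u\rangle/2$, which we call the *natural reserve price*.

### B. Problem Formulation

Under the linear model,
$$v_t=\langle x_t,\theta^*\rangle+\delta_t,\qquad\|\theta^*\|\le1,\qquad|\delta_t|\le\delta\le1 .$$
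The broker knows $n$, $T$, and $\delta$. An adversary fixes $\theta^*$, and chooses $(x_t,q_t,\delta_t)$ knowing the past but not the broker's coins for round $t$. Following Equation (1) of [1], the regret in round $t$ is
$$R_t=\begin{cases}0&\text{if }q_t>v_t,\\ v_t-p_t\mathbf 1\{p_t\le v_t\}&\text{otherwise.}\end{cases}$$
The *minimax regret* is the infimum, over randomized mechanisms, of the worst-case value of $\mathbb E\sum_tR_t$. All constants hidden in asymptotic notation are absolute.

This is the finest feature representation proposed in [1], with one feature per owner. If the market value is assumed to be linear in a few block sums, the dimension is small and our lower bounds do not apply. They therefore do not contradict the guarantee of [1].

### C. Design Principles

For the lower bound, we divide the ranks into about $\log n$ scales, with $m$ intervals per scale. Each interval hides one bit, namely which of its halves carries extra weight. A sorted query that drops in the middle of the interval has one of two values, and they differ by about $1/(m\sqrt{\log n})$. For every bit, the broker must either risk a rejection or keep losing this difference.

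For the upper bound, we keep an ellipsoid but no longer require it to contain $\theta^*$. When the ellipsoid is wide along the query, we test a random side of it, adapting an idea of Cosson et al. [6]. When it is narrow, we post a conservative price. Cutting at conservative prices can cause linear regret [1, Lemma 8], so we let them move only the center. Moreover, the shape changes only after a sale. A sale proves that $q_t\le v_t$, so a high reserve price cannot distort the shape. The regret is then controlled by a log-determinant, which is small for sorted vectors.

## III. Tight Regret Under Linear Market Value Model

### A. Hard Query Sequences

We start with a standard two-point argument.

**Lemma 1.** *Let $\xi\in\{0,1\}$ be a fair bit, independent of all other randomness. Suppose that in $\tau$ consecutive rounds the market value is $v+\xi g$, where $g\ge0$, $v\ge1/4$, and the reserve price is at most $v$. Suppose also that, up to the end of these rounds, $\xi$ affects nothing the broker observes except the responses in these rounds. Then her expected regret in them is at least $\frac12\min\{1/4,\tau g\}$.*

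*Proof.* Fix all randomness except $\xi$. The two executions agree up to and including the first price above $v$ in these rounds. If there is such a price, it is rejected when $\xi=0$, at cost $v$. If there is none, every round costs at least $g$ when $\xi=1$. ∎

**Lemma 2.** *Let $m,\ell\ge1$ be integers with $m2^{\ell+1}\le n$ and $m\ell\le T$. With $\delta=0$ and natural reserve prices, the minimax regret is at least*
$$\frac1{32}\min\Big\{m\ell,\ \frac T{m\sqrt\ell}\Big\}.$$

*Proof.* Starting from rank 1, lay out $K=m\ell$ consecutive intervals: for $i=0,\dots,\ell-1$ in turn, take $m$ intervals of length $2^{i+1}$. Their total length is less than $n$. Let $H_j^1$ (resp., $H_j^0$) be the left (resp., right) half of interval $j$. Let $h_j$ be the size of each half, and let $a_j$ be the last rank of $H_j^1$. Then $a_j\le4mh_j$. For independent fair bits $\xi_1,\dots,\xi_K$, define
$$x^{(j)}=\frac u2+\frac{\mathbf 1_{[a_j]}}{2\sqrt{a_j}},\qquad\theta^*=\frac u2+\sum_{j=1}^K\frac{\mathbf 1_{H_j^{\xi_j}}}{2\sqrt{Kh_j}}.\tag{1}$$
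We have $x^{(j)}\in\mathcal M_n$ and $\|\theta^*\|\le1$. Since $\theta^*\ge u/2$ coordinatewise, the value of $x^{(j)}$ is at least its natural reserve price, which is at least $1/4$.

The vector $x^{(j)}$ is constant on every interval other than the $j$-th. Hence its value depends on $\xi_j$ alone, and the two possible values differ by
$$\frac14\sqrt{\frac{h_j}{a_jK}}\ \ge\ g:=\frac1{8m\sqrt\ell}.$$
Present each $x^{(j)}$ for $\tau=\lfloor T/K\rfloor\ge T/(2K)$ consecutive rounds, and fill the remaining rounds arbitrarily. By Lemma 1, the expected regret is at least $\frac K2\min\{1/4,\tau g\}\ge\min\{K/8,Tg/4\}$. ∎

### B. Randomized Ellipsoid based Pricing Mechanism

Algorithm 1 stores a center $c_t$ and a shape matrix $A_t$. Each stays unchanged unless an update is listed.

> **Algorithm 1: Pricing with a Randomized Ellipsoid**
>
> **Input:** a threshold $\epsilon>0$ and a scale $\kappa>0$. Set $c_1=0$ and $A_1=I/\kappa$.
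>
> In round $t$, compute $w_t=\sqrt{x_t^\top A_tx_t}$.
>
> **If $w_t>\epsilon$ (exploratory round):** draw $s_t\in\{-1,1\}$ uniformly. Let $b_t=A_tx_t/w_t$ and $\hat p_t=\langle x_t,c_t\rangle+2s_tw_t$. Post $\max\{q_t,\hat p_t\}$.
> 1. If accepted and $s_t=1$: $c_{t+1}=c_t+b_t$ and $A_{t+1}=A_t+\frac17b_tb_t^\top$.
> 2. If accepted and $s_t=-1$: $A_{t+1}=A_t-\frac19b_tb_t^\top$.
> 3. If rejected, $s_t=-1$, and $\hat p_t\ge q_t$: $c_{t+1}=c_t-b_t$.
>
> **If $w_t\le\epsilon$ (conservative round):** let $\hat p_t=\langle x_t,c_t\rangle-2\epsilon$. Post $\max\{q_t,\hat p_t\}$.
>
> 4. If accepted: $c_{t+1}=c_t+A_tx_t$.
> 5. If rejected and $\hat p_t\ge q_t$: $c_{t+1}=c_t-A_tx_t/\epsilon$.

### C. Performance Analysis

*1) Time and Space Complexities.* A round needs one matrix-vector product and at most one rank-one update. It thus takes $O(n^2)$ arithmetic operations, and the state consists of $O(n^2)$ real numbers.

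*2) Worst-Case Regret.* We first bound the change of a potential in one round (Lemma 3). Summing this bound controls the regret by a log-determinant, for any feature set (Lemma 4). We then approximate sorted vectors by staircases (Lemma 5), which bounds their log-determinant (Lemma 6).

Lemmas 3 and 4 assume only that $v_t\le2$, that $|\delta_t|\le\epsilon\le1$, and that the features lie in a bounded set $X$. Define
$$\Phi_t=(\theta^*-c_t)^\top A_t^{-1}(\theta^*-c_t),\qquad\Psi_t=\Phi_t+16\ln\det A_t.$$
Let $W$ be the set of exploratory rounds with $q_t\le v_t$, and let $\mathbb E_t$ denote expectation over the coin of round $t$.

**Lemma 3.** *Every $A_t$ is positive definite, and*
$$\mathbb E_t[\Psi_{t+1}-\Psi_t]\le7\epsilon-\tfrac1{16}\mathbb E_tR_t-\tfrac18\mathbf 1\{t\in W\}.$$

*Proof.* We drop the index $t$, and write $\Delta=\langle x,\theta^*-c\rangle$. Note that $0\le R\le2$.

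First consider an exploratory round, and put $z=\Delta/w$. Updates 1, 2, and 3 have the form
$$c'=c+\beta b,\qquad A'=A-\tfrac\gamma{1+\gamma}bb^\top,$$
with $(\beta,\gamma)=(1,-\frac18)$, $(0,\frac18)$, and $(-1,0)$, respectively. Since $b^\top A^{-1}b=1$, the matrix $A'$ is positive definite, $A'^{-1}=A^{-1}+\gamma xx^\top/w^2$, and $\det A'=\det A/(1+\gamma)$. Therefore,
$$\Phi'-\Phi=-2\beta z+\beta^2+\gamma(z-\beta)^2,\tag{2}$$
and $\Psi'-\Psi=\Phi'-\Phi-16\ln(1+\gamma)$.

Suppose $q\le v$. Then the posted price is accepted exactly when $\hat p\le v$, and a rejection implies $\hat p>q$. Let $D$ be the sum of $\Psi'-\Psi$ over the two values of $s$. We use $|\delta_t|<w$ in three cases.

Case 1 ($v\ge\langle x,c\rangle+2w$): Both prices are accepted, and $z\ge1$. Thus
$$D=-\tfrac78(2z-1)+16\ln\tfrac{64}{63}\le-\tfrac78+\tfrac{16}{63}<-\tfrac12.$$

Case 2 ($\langle x,c\rangle-2w\le v<\langle x,c\rangle+2w$): Only $s=-1$ causes an update, namely Update 2, and $|z|\le3$. Thus $D\le\frac98-16\ln\frac98\le\frac98-\frac{16}9<-\frac12$.

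Case 3 ($v<\langle x,c\rangle-2w$): Only $s=-1$ causes an update, namely Update 3, and $z\le-1$. Thus $D=2z+1\le-1$.

In each case the expected change is at most $-\frac14\le-\frac1{16}\mathbb E_tR-\frac18$.

If instead $q>v$, then $R=0$ and the price is rejected. Only Update 3 can occur. It requires $\hat p\ge q>v$, which gives $z\le-1$, so it decreases $\Psi$.

Now consider a conservative round, in which $A$ is unchanged. After an acceptance, $R\le v-\hat p\le\Delta+3\epsilon$, so
$$\Phi'-\Phi=-2\Delta+w^2\le-2R+7\epsilon.$$
After a rejection with $\hat p\ge q$, we have $\Delta<-\epsilon$, so
$$\Phi'-\Phi=2\Delta/\epsilon+w^2/\epsilon^2\le-1\le-R/2.$$
After a rejection with $\hat p<q$, we have $v<q$, so $R=0$ and nothing changes. ∎

For $\Lambda\ge0$, define
$$\Gamma_X(\Lambda)=\sup\ \ln\det\Big(I+\sum_i\lambda_iy_iy_i^\top\Big),$$
where the supremum is over finite families $y_i\in X$ and weights $\lambda_i\ge0$ with $\sum_i\lambda_i\le\Lambda$. This is a form of the maximal information gain of [9]. Since $\ln(1+a\mu)\le a\ln(1+\mu)$ for $a\ge1$ and $\mu\geq 0$, we have
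$$\Gamma_X(a\Lambda)\le(1+a)\Gamma_X(\Lambda)\quad\text{for all }a\ge0.\tag{3}$$

**Lemma 4.** *Suppose $\|\theta^*\|\le B$, and let $G>0$ satisfy $G\ge\Gamma_X(B^2/\epsilon^2)$. With $\kappa=16G/B^2$, Algorithm 1 has expected regret at most $512G+112\epsilon T$.*

*Proof.* Only Update 2 increases $A_t^{-1}$, and it occurs only in rounds of $W$, where $w_t>\epsilon$. Hence
$$A_{T+1}^{-1}\preceq\kappa I+\frac1{8\epsilon^2}\sum_{t\in W}x_tx_t^\top .$$
By (3),
$$\ln\frac{\det A_1}{\det A_{T+1}}\le\Gamma_X\Big(\frac{|W|}{128G}\cdot\frac{B^2}{\epsilon^2}\Big)\le G+\frac{|W|}{128}.$$
Since $\Phi_1\le16G$ and $\Phi_{T+1}\ge0$, we get $\Psi_1-\Psi_{T+1}\le32G+|W|/8$. Summing Lemma 3 over all rounds gives
$$\tfrac1{16}\mathbb E\sum_tR_t+\tfrac18\mathbb E|W|\le7\epsilon T+32G+\tfrac18\mathbb E|W|.\qquad∎$$

We now use the order. For later use in Section V-B, we allow weights on the ranks. For $0\le\alpha\le1/2$, let $D_\alpha=\mathrm{diag}(1^\alpha,\dots,n^\alpha)$ and
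$$X_\alpha=\{D_\alpha x:\ x_1\ge\dots\ge x_n\ge0,\ \|D_\alpha x\|\le1\}.$$
Thus $X_0=\mathcal M_n$. A *partition* always means a division of $[n]$ into blocks of consecutive ranks, with endpoints $0=n_0<n_1<\dots<n_k=n$.

**Lemma 5.** *For $0<\eta\le1$, there is a partition into at most $\frac4\eta\ln(e+\eta n)$ blocks with the following property. For every $D_\alpha x\in X_\alpha$, some vector $\bar x$ that is constant on each block satisfies $\|D_\alpha(x-\bar x)\|^2\le2\eta$.*

*Proof.* Let $n_j=\min\{n,\ n_{j-1}+1+\lfloor\eta n_{j-1}\rfloor\}$. Every block but the last has size at least $(1+\eta n_{j-1})/2$, so that $1+\eta n_j\ge(1+\eta/2)(1+\eta n_{j-1})$. As $\ln(1+\eta/2)\ge\eta/3$, there are at most $1+\frac3\eta\ln(1+\eta n)$ blocks.

On each block, let $\bar x$ equal the last entry of $x$ in that block. Put $x_{n+1}=0$. We have $(x_i-\bar x_i)^2\le x_i^2-\bar x_i^2$, and we expand the right side as a telescoping sum. The term $x_l^2-x_{l+1}^2$ appears only for those $i\le l$ in the same block as $l+1$, and there are at most $\eta l$ of them. Using $l^{1+2\alpha}\le2\sum_{i\le l}i^{2\alpha}$, we obtain
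$$\|D_\alpha(x-\bar x)\|^2\le\eta\sum_l(x_l^2-x_{l+1}^2)\,l^{1+2\alpha}\le2\eta\sum_ii^{2\alpha}x_i^2\le2\eta.\qquad∎$$

**Lemma 6.** *For $0\le\alpha\le1/2$ and every $\eta>0$,*
$$\Gamma_{X_\alpha}(\Lambda)\le\min\Big\{\Lambda,\ \frac{48}\eta\ln(e+\eta n)+12\eta\Lambda\Big\}.$$

*Proof.* Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\sum_i\lambda_iy_iy_i^\top$. Their sum is at most $\Lambda$, which gives the first bound.

Let $0<\eta'\le1$. By Lemma 5, all $y_i$ lie within squared distance $2\eta'$ of one subspace, of dimension $k\le\frac4{\eta'}\ln(e+\eta'n)$. Hence $\sum_{i>k}\mu_i\le2\eta'\Lambda$, and for every $\tau>0$,
$$\sum_i\min\{1,\mu_i/\tau\}\le\frac4{\eta'}\ln(e+\eta'n)+\frac{2\eta'\Lambda}\tau.\tag{4}$$
For $\eta'>1$, inequality (4) follows directly from $\sum_i\mu_i\le\Lambda$.

Every $\mu\ge0$ satisfies $\ln(1+\mu)\le3\sum_{j\ge0}\min\{1,\mu/4^j\}$. We apply (4) with $\tau=4^j$ and $\eta'=2^j\eta$, and use $\ln(e+2^j\eta n)\le(j+1)\ln(e+\eta n)$. This gives
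$$\sum_i\ln(1+\mu_i)\le3\sum_{j\ge0}2^{-j}\Big(\frac{4(j+1)}\eta\ln(e+\eta n)+2\eta\Lambda\Big),$$
which equals the second bound. ∎

**Theorem 1.** *Let $100\le T\le n^2$, $0\le\delta\le1$, and $L=\min\{T^{2/3},\ln(en^2/T)\}$. The minimax regret under the linear model is*
$$\Theta\big(\sqrt T\,L^{1/4}+\delta T\big).$$
*Algorithm 1 attains the upper bound for arbitrary reserve prices. The lower bound holds for oblivious sequences with natural reserve prices, in which $q_t\le v_t$ in every round.*

*Proof.* For the upper bound, let $\epsilon=\max\{\delta,L^{1/4}/\sqrt T\}\le1$. We claim that
$$\Gamma_{\mathcal M_n}(\epsilon^{-2})\le G:=108\sqrt T\,L^{1/4}.$$
If $L=T^{2/3}$, this follows from the first bound of Lemma 6. Otherwise, take $\eta=L^{3/4}/\sqrt T$ in the second bound. Then $\eta n=L^{3/4}e^{(L-1)/2}$, so $\ln(e+\eta n)\le2L$, and the claim follows. We conclude by Lemma 4 with $B=1$.

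For the lower bound, take $\ell=\lceil L/4\rceil$ and $m=\lceil\sqrt T/(10L^{3/4})\rceil$. Since $1\le L\le T^{2/3}$ and $T\ge100$, we have
$$2^{\ell+1}\le5e^{(L-1)/2}\le\frac{5n}{\sqrt T},\qquad m\le\frac{\sqrt T}5,\qquad m\le\frac{1.1\sqrt T}{L^{3/4}},\qquad\ell\le\frac{5L}4.$$
Hence $m2^{\ell+1}\le n$ and $m\ell\le1.4\,T^{2/3}\le T$. Lemma 2 applies, and both terms in its minimum are $\Omega(\sqrt TL^{1/4})$.

Finally, take $x_t=u$ and $\theta^*=u/2$, and draw the $\delta_t$ independently and uniformly from $\{0,\delta\}$. Lemma 1 with $\tau=1$ gives regret at least $\delta T/8$. The larger of the two lower bounds is at least half their sum. ∎

At $T=n^2$ the lower bound is $\Omega(n)$, and it persists for longer horizons. There, sorting can improve on the bound of [5] by at most logarithmic factors. We also note that the whole unit ball has $\Gamma(\Lambda)\le n\ln(1+\Lambda)$. With $\epsilon=\max\{\delta,1/T\}$, Algorithm 1 therefore has expected regret $O(n\log T+\delta T)$ on unsorted features as well.

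## IV. Limits of Aggregation and Central Cuts

From now on, the market has no uncertainty. We call a mechanism *aggregated* if it fixes a partition in advance, and observes only the block sums of $x_t$, the reserve prices, and the responses. The *coarseness* of a partition is
$$\chi=\max_j\frac{\lfloor(n_j-n_{j-1})/2\rfloor}{n_j}.$$

**Lemma 7.** *Every aggregated mechanism has worst-case expected regret at least $T\sqrt\chi/16$, even with natural reserve prices.*

*Proof.* Assume $\chi>0$. Let $(a,b]$ be a block attaining the maximum, and let $h=\lfloor(b-a)/2\rfloor$. Define
$$x=\frac u2+\frac{\mathbf 1_{[a+h]}}{2\sqrt b},\qquad x'=\frac u2+\frac{\mathbf 1_{[a]}+\mathbf 1_{[a+2h]}}{4\sqrt b},\qquad\theta^*=\frac u2+\frac{\mathbf 1_{(a,a+h]}}{2\sqrt h}.$$
The vectors $x,x'\in\mathcal M_n$ have the same block sums, and hence the same natural reserve price. This price is at least $1/4$ and at most either market value. The two values differ by $\sqrt{h/b}/8$. In each round, present one of the two vectors by a fresh fair coin, and apply Lemma 1 with $\tau=1$. ∎

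**Theorem 2.** *Let $100\le T\le n^2$ and $1\le k\le n/2$. The minimax regret of aggregated mechanisms with at most $k$ blocks is*
$$\Theta\Big(\sqrt T\,L^{1/4}+T\min\Big\{1,\sqrt{\frac{\ln(n/k)}k}\Big\}\Big).$$
*If the first block has at least two owners, as it does in an even partition, the worst-case regret is at least $T/28$.*

*Proof.* In the last situation $\chi\ge1/3$, and Lemma 7 gives the claim.

In general, $n_j-n_{j-1}\le1+2\chi n_j$. If $\chi\le1/4$, induction gives $n\le k(1-2\chi)^{-k}\le ke^{4\chi k}$. Thus $\chi\ge\frac14\min\{1,\ln(n/k)/k\}$, and the lower bound follows from Lemma 7 and Theorem 1.

For the upper bound, let $y=n/k\ge2$ and $\eta=40(\ln y)/k$. If $\eta>1$, the trivial bound $T$ suffices. Otherwise, since $e+\eta n\le41y^2\le y^8$, the partition of Lemma 5 has at most $k$ blocks. Let $P$ be the orthogonal projection that averages within these blocks. Then $Px_t\in\mathcal M_n$ is determined by the block sums, and
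$$|v_t-\langle Px_t,\theta^*\rangle|\le\|x_t-Px_t\|\le\min\{1,\sqrt{2\eta}\}.$$
We run Algorithm 1 on the features $Px_t$, and apply Theorem 1 with this level of uncertainty. ∎

Hence a coarse partition loses too much information. The next theorem shows that a fine partition makes central cuts too slow. It concerns the *pure version* of [1], which has no reserve price and no buffer, and is essentially the mechanism of [2]. We run it on the orthogonal projections of the features onto the $k$-dimensional space of block-constant vectors, starting from the unit ball of that space.

**Theorem 3.** *Let $T\le n^2$ be sufficiently large. For every partition, including the one into singletons, and every threshold, the pure version has worst-case regret $\Omega(T^{4/5})$.*

The adversarial example is given in the Appendix.

## V. Extensions

### A. Non-linear Market Value Models

Sorting loses no information when the market value does not depend on the owners' identities. We ask whether this anonymity already gives low regret without linearity. Let $v_t=f(x_t)$, where the unknown function $f$ belongs to one of two classes:

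- *Symmetric norms:* $f$ is a norm on $\mathbb R^n$, invariant under permutations and sign changes, with $f(x)\le\|x\|$. Such values are monotone and subadditive in the compensations.
- *Lipschitz values:* $f:\mathcal M_n\to[0,1]$ is 1-Lipschitz.

We need packing and covering estimates for $\mathcal M_n$. Estimates of this kind are known in isotonic regression [14], [15], and we prove the forms that we use.

**Lemma 8.** *Let $m\ge2$ be even, $\ell\ge1$, and $m2^\ell\le n$. Then $\mathcal M_n$ contains at least $e^{m\ell/16}$ unit vectors with pairwise distances at least $1/(8m)$.*

*Proof.* By greedy packing and Hoeffding's inequality, $\{0,1\}^N$ contains at least $e^{N/8}$ words with pairwise Hamming distances at least $N/4$. Take $N=m\ell/2$, and append to each word its complement. The resulting words $\xi$ have length $m\ell$, equal weight, and pairwise distances at least $m\ell/4$.

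Index the bits by pairs $(i,s)$ with $0\le i<\ell$ and $0\le s<m$, in lexicographic order. For each pair in turn, give the vector $y^\xi$ a run of $2^i$ coordinates equal to
$$\sqrt{2^{-i}(2m-s-\xi_{i,s})/Z},\qquad Z=\sum_{i,s}(2m-s-\xi_{i,s})\le2m^2\ell,$$
and pad with zeros. Each $y^\xi$ is a sorted unit vector, and $Z$ does not depend on $\xi$. Since $(\sqrt a-\sqrt{a-1})^2\ge1/(4a)$, each differing bit contributes at least $1/(8mZ)$ to the squared distance. The total is at least $1/(64m^2)$. ∎

**Lemma 9.** *For $n\ge2$ and $0<r\le1$, the set $\mathcal M_n$ can be divided into $N_r\le n^{C_0/r}$ cells of diameter at most $r$, where $C_0$ is an absolute constant.*

*Proof.* We use the following fact [10, Theorem 2.7.5]. For every probability measure $Q$ on $\mathbb R$, the monotone functions into $[0,1]$ can be covered by $e^{O(1/\rho)}$ balls of radius $\rho$ in $L_2(Q)$.

Let $J=\lfloor\log_2n\rfloor+1$, and let $I_j=[2^j,2^{j+1})\cap[n]$ for $0\le j<J$. Every $x\in\mathcal M_n$ satisfies $\sum_j2^jx_{2^j}^2\le2$. Hence the integers $d_j=\lceil J2^jx_{2^j}^2\rceil$ sum to at most $3J$, and there are at most $16^J$ possible sequences $(d_j)$.

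Fix one such sequence. On $I_j$, the vector $x$ is monotone with entries in $[0,\sqrt{d_j/(J2^j)}]$. By the fact above, these restrictions are covered by $e^{O(1/\rho)}$ Euclidean balls of squared radius $\rho^2d_j/J$. Taking products over $j$, we cover $\mathcal M_n$ by $16^Je^{O(J/\rho)}$ balls of radius $\sqrt3\rho$. We set $\rho=r/4$. ∎

**Theorem 4.** *Let $n$ be sufficiently large, $2\le T\le2^{\sqrt n}$, and $\sigma=\min\{1,\ln n/\ln T\}$. The minimax regret is $\Theta(\sigma^2T)$ for symmetric norms and $\Theta(\sigma T)$ for Lipschitz values. The upper bounds hold for arbitrary reserve prices, and the lower bounds hold for natural ones.*

*Proof.* For the lower bounds, take $\ell=\lfloor\frac14\log_2n\rfloor$ and $m=2\lceil8(\ln T)/\ell\rceil$. For large $n$, we have $m2^\ell\le n$. Lemma 8 supplies unit vectors $y_1,\dots,y_T\in\mathcal M_n$ with pairwise distances at least $r=1/(8m)=\Omega(\sigma)$. We present $y_t$ in round $t$. Its natural reserve price is at most $1/2$. Let $\xi_1,\dots,\xi_T$ be independent fair bits.

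Let $x^\downarrow$ denote the absolute values of the entries of $x$ in decreasing order. For symmetric norms, put $g=r^2/2$ and
$$f(x)=\max\Big\{(1-g)\|x\|,\ \max_t\xi_t\langle x^\downarrow,y_t\rangle\Big\}.$$
The quantity $\langle x^\downarrow,y_t\rangle$ is the largest inner product of $x$ with a signed permutation of $y_t$. Hence $f$ is a symmetric norm with $f(x)\le\|x\|$. Since $\langle y_s,y_t\rangle\le1-g$ for $s\ne t$, we have $f(y_t)=1-g+\xi_tg$. Lemma 1 gives regret at least $gT/2$.

For Lipschitz values, put $f(x)=\frac12+\max_t\xi_t\max\{0,r-\|x-y_t\|\}$. Then $f(y_t)=\frac12+\xi_tr$, and Lemma 1 gives regret at least $rT/2$.

For the upper bounds, now let $0<r\le1$ be a parameter, and let $g=r^2$ for norms and $g=r$ for Lipschitz values. We construct a finite family $\mathcal F$, independent of $f$, which contains a function within $2g$ of $f$ on $\mathcal M_n$ and satisfies
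$$\ln|\mathcal F|\le n^{C_1/r}\tag{5}$$
for an absolute constant $C_1$. For Lipschitz values, take all functions that equal a multiple of $r$ in $[0,1]$ on each cell of Lemma 9.

For norms, we follow the classical approximation of convex bodies by polytopes [12], [13]. The dual ball of $f$ is invariant under signed permutations and lies in the Euclidean unit ball. Hence each $x\in\mathcal M_n$ has a vector $\phi(x)\in\mathcal M_n$ with $\langle x,\phi(x)\rangle=f(x)$ and $\langle\cdot,\phi(x)\rangle\le f$. Classify $x$ by the pair of cells containing $x$ and $\phi(x)$, and choose a representative $x'$ of each class. Since $\langle x',\phi(x)-\phi(x')\rangle\le0$, every $x$ in the class of $x'$ satisfies
$$0\le f(x)-\langle x,\phi(x')\rangle\le\langle x-x',\phi(x)-\phi(x')\rangle\le r^2.$$
Thus $f$ is within $r^2$ of a maximum of $N_r^2$ linear functions. Let $\mathcal F$ consist of all such maxima with coefficient vectors in a fixed $r^2$-net of the unit ball. Then $\ln|\mathcal F|\le N_r^2\,n\ln(3/r^2)$, which gives (5).

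We now use Exp4 [11]. With $K$ arms, rewards in $[0,1]$, and $N$ experts, its expected reward is at least that of any fixed expert minus $O(\sqrt{TK\ln N})$. Our arms are the multiples $a$ of $g$ in $[0,1]$. Arm $a$ posts $\max\{q_t,a\}$, and its reward is the revenue. Expert $\tilde f\in\mathcal F$ recommends the largest arm not exceeding $\max\{0,\tilde f(x_t)-2g\}$. An expert within $2g$ of $f$ earns at least $v_t-5g$ whenever $q_t\le v_t$, and nobody earns anything otherwise. The expected regret is therefore at most
$$5gT+O\Big(\sqrt{T\ln|\mathcal F|/g}\Big).$$
Take $r=2C_1\ln n/\ln T$. If $r>1$, the trivial bound $T$ suffices. Otherwise $\ln|\mathcal F|\le\sqrt T$, and the second term is $O(T^{3/4}\ln T)=O(gT)$. ∎

For a small fixed $\rho$ and large $n$, bringing the regret per round down to $\rho$ thus takes $n^{\Theta(1/\sqrt\rho)}$ rounds for symmetric norms. Under the linear model, $O(\rho^{-3})$ rounds suffice for every $n$, by Lemmas 4 and 6. Unlike Algorithm 1, the mechanism in Theorem 4 is not computationally efficient.

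### B. Supporting Other Normalizations

A broker may prefer to normalize by the total compensation, i.e., in $\ell_1$. Let $1\le\nu\le2$ and $1/\nu+1/\nu'=1$. We consider the linear model with sorted nonnegative features, $\|x_t\|_\nu\le1$, and $\|\theta^*\|_{\nu'}\le1$.

**Theorem 5.** *For $n\ge256$ and $(\log_2n)^2\le T\le n$, the minimax regret under this normalization is $\Theta(\sqrt T\,(\ln n)^{1/(2\nu)})$.*

*Proof.* Let $\rho=\sqrt T(\ln n)^{1/(2\nu)}$ and $\alpha=1/\nu-1/2$. A sorted feature vector satisfies $ix_i^\nu\le1$, so
$$\|D_\alpha x\|^2=\sum_ix_i^\nu\,(i^{1/\nu}x_i)^{2-\nu}\le1.$$
Since $1/2=1/\nu'+\alpha$, Hölder's inequality gives $\|D_\alpha^{-1}\theta^*\|\le B:=(1+\ln n)^\alpha$. We run Algorithm 1 on the features $D_\alpha x_t\in X_\alpha$ with $\epsilon=\rho/T\le 1$. Lemma 6 with $\eta=(\ln n)/\rho\le1$ gives $\Gamma_{X_\alpha}(B^2/\epsilon^2)=O(\rho)$. By Lemma 4, the regret is $O(\rho)$.

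For the lower bound, we replace (1) by
$$x^{(j)}=\frac{\mathbf 1_{[n]}}{2n^{1/\nu}}+\frac{\mathbf 1_{[a_j]}}{2a_j^{1/\nu}},\qquad\theta^*=\frac{\mathbf 1_{[n]}}{2n^{1/\nu'}}+\sum_{j=1}^K\frac{\mathbf 1_{H_j^{\xi_j}}}{2(Kh_j)^{1/\nu'}},$$
with reserve price $\|x^{(j)}\|_1/(2n^{1/\nu'})\ge1/4$. The value of $x^{(j)}$ is again at least its reserve price, and depends on $\xi_j$ alone. Its two possibilities differ by $\frac14(h_j/a_j)^{1/\nu}K^{-1/\nu'}\ge1/(16m\ell^{1/\nu'})$. As in Lemma 2, the regret is at least $\frac1{64}\min\{m\ell,\ T/(m\ell^{1/\nu'})\}$.

Take $\ell=\lfloor\frac14\log_2n\rfloor$ and $m=\lceil\sqrt T\ell^{1/(2\nu)-1}\rceil$. Then $m2^{\ell+1}\le4n^{3/4}\le n$ and $m\ell\le2\sqrt{T\ell}\le T$. Both terms in the minimum are $\Omega(\rho)$. ∎

For $\nu=1$, every value in this example lies between the reserve price and twice the reserve price. Even such an informative reserve price leaves regret $\Omega(\sqrt{T\log n})$.

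## VI. Related Work

### A. Data Market Design

Compensating owners for their privacy loss was studied by Ghosh and Roth [16] and by Li et al. [17]. Niu et al. [1] added sequential consumers with unknown values. The sorted representation, its aggregation into blocks, and the reserve price constraint all come from their work. To our knowledge, neither the minimax regret for this representation nor the cost of its aggregation had been determined.

### B. Contextual Dynamic Pricing

Kleinberg and Leighton [8] showed that the regret for one fixed value is $\Theta(\log\log T)$. For linear values, Cohen et al. [2] obtained $O(n^2\log T)$, Lobel et al. [3] obtained $O(n\log T)$, and Paes Leme and Schneider [4] obtained $O(n^4\log\log T)$. Liu et al. [5] reached $O(n\log\log T+n\log n)$. All these bounds are trivial when $T\le n$. Mao et al. [7] proved the rate $T^{d/(d+1)}$ for Lipschitz values in a fixed dimension $d$. Lemma 2 uses the same general scheme as lower bounds in that setting, repeating queries with independent two-point values. Our task was to realize these values with sorted features and one short weight vector.

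The closest algorithm to ours is due to Cosson et al. [6], who obtained total absolute error $O(\sqrt n)$ in quadratic time per round. They use a random two-sided price, an ellipsoid that can grow and need not contain the target, and a potential with a quadratic term like $\Phi_t$. Our exploratory rounds follow this design, with a log-determinant in place of their trace, and with shape updates only after sales. Our conservative rounds are preconditioned gradient steps on a quantile loss, in the spirit of the perceptron. Controlling regret by a log-determinant is standard in kernel bandits [9].

Finally, algorithms for symmetric norms often exploit the fact that sorted vectors have nets of polynomial size at constant accuracy [18], [19]. Theorem 4 needs the sharp dependence on the accuracy in both directions.

## VII. Conclusion

We have determined the minimax regret of pricing with sorted privacy compensations under the linear model, for $100\le T\le n^2$. Within this range, logarithmic regret is impossible, but the number of owners matters very little, and a mechanism with quadratic time and space is optimal under arbitrary reserve prices. Even aggregation and the pure central-cut mechanism both lose polynomial factors, while for symmetric norms the regret stays nearly linear up to $T=2^{\sqrt n}$. Our results are worst-case bounds with unoptimized constants, and we have not evaluated the mechanism empirically.

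## Appendix

*Proof of Theorem 3.* We first recall the pure version in dimension $k\ge2$. Let $w=\sqrt{x^\top Ax}$ and $b=Ax/w$. If $2w$ is at most the threshold, it posts the conservative price $\langle x,c\rangle-w$ and changes nothing. Otherwise, it posts $\langle x,c\rangle$ and makes the central cut
$$c'=c\pm\frac b{k+1},\qquad A'=\frac{k^2}{k^2-1}\Big(A-\frac2{k+1}bb^\top\Big),$$
with the plus sign after an acceptance. Its regret in a round is $v-p\mathbf 1\{p\le v\}$. Let $m=\lceil T^{2/5}\rceil\le n$. We distinguish three cases.

Case 1 (some block has more than $n/m$ owners): This block has at least two owners, so $\chi\ge1/(3m)$. The proof of Lemma 7 applies to arbitrary prices, and gives regret $\Omega(T/\sqrt m)=\Omega(T^{4/5})$. This case includes $k=1$.

In the other two cases, every block has at most $n/m$ owners, so $k\ge m$. We take $\theta^*=u/2$ and use block-constant queries.

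Case 2 ($k>T^{4/5}$): We repeat the query $u$, whose value is $1/2$. Its half-width $w$ never exceeds 1, so the price in round $t$ is at most $(t-1)/(k+1)$. Each of the first $\min\{T,\lceil k/4\rceil\}$ rounds costs at least $1/4$.

Case 3 ($m\le k\le T^{4/5}$): Let $h=\lfloor m/2\rfloor$. By merging consecutive blocks, choose block endpoints $0=a_0<a_1<\dots<a_h$ whose consecutive differences lie in $[n/m,2n/m]$. For $0\le j\le h$, let
$$x^{(j)}=\frac u2+\frac{\mathbf 1_{[a_j]}}{2\sqrt n}\in\mathcal M_n.$$
Each of these queries has value at least $1/4$. We claim that two facts hold as long as at most $kh$ cuts have been made.

First, *some $x^{(j)}$ has $w\ge1/(12\sqrt m)$.* Let $Y$ be the matrix with columns $x^{(j)}-x^{(j-1)}$, $j\in[h]$. These columns are orthogonal with squared lengths at least $1/(4m)$, so initially $\det(Y^\top AY)\ge(4m)^{-h}$. Since $bb^\top\preceq A$, a cut multiplies this determinant by at least $\frac{k-1}{k+1}$. As $(\frac{k-1}{k+1})^k\ge\frac19$, the determinant remains at least $(36m)^{-h}$. By Hadamard's inequality, some diagonal entry is at least $1/(36m)$. The triangle inequality for the norm $\sqrt{x^\top Ax}$ gives the claim.

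Second, *every query has $|z|\le0.9$, where $z=\langle x,\theta^*-c\rangle/w$.* By the Cauchy–Schwarz inequality, $z^2\le\Phi$, and initially $\Phi=1/4$. We apply (2) with $\beta=\pm\frac1{k+1}$ and $\gamma=\frac2{k-1}$, where the sign is that of $z$. After accounting for the factor $\frac{k^2}{k^2-1}$, we obtain
$$\Phi'=\Big(1-\frac1{k^2}\Big)\Phi+\frac{2(k+1)}{k^2}(z^2-|z|)+\frac1{k^2}.$$
By induction $\Phi\le1$, so the middle term is nonpositive and $1-\Phi'\ge(1-k^{-2})(1-\Phi)$. After at most $kh\le k^2$ cuts, $1-\Phi\ge(3/4)^5>0.19$, which proves the claim.

The adversary now plays $N=\lceil T^{4/5}/(120k)\rceil$ phases. In each phase, she picks a query with $w\ge1/(12\sqrt m)$ and repeats it $30k$ times. For large $T$, we have $30N\le30+m/4\le h$ and $30kN\le T/2$. Both facts therefore hold throughout these phases.

A cut multiplies the half-width of the repeated query by $k/(k+1)$, so it stays at least $e^{-30}/(12\sqrt m)$ during the phase. Suppose a conservative price is ever posted. It costs $(1+z)w\ge w/10$, and leaves the state unchanged. The adversary then repeats this query for all remaining rounds, at least $T/2$ of them, and the regret is $\Omega(T/\sqrt m)=\Omega(T^{4/5})$.

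Otherwise, every round of every phase is a cut. An acceptance occurs when $z\ge0$, and changes $z$ by $-(1-z)/k\le-0.1/k$. A rejection occurs when $z<0$, and changes $z$ by $(1+z)/k\le1/k$. Over a phase, $z$ falls by at most $1.8$. The number $r$ of rejections in the phase thus satisfies $r-0.1(30k-r)\ge-1.8k$, which gives $r\ge k$. In total there are at least $kN\ge T^{4/5}/120$ rejections, and each costs at least $1/4$. ∎
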